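# The Optimal On-line Loss for Real-Valued Geometric Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the real-valued multiple-instance model of Goldman and Scott, a pattern of $k$ boxes in $\{1,\ldots,s\}^d$ gives each point a degree of membership. An aggregation operator then turns the memberships of the $m$ points of a bag into a label. The known on-line loss bounds have order $kd\log s$, just as for boolean boxes. We ask whether graded membership makes patterns easier to learn, and how the answer depends on the aggregation operator.

For $d\ge3$, a broad family of membership functions and every ordered weighted average, we show that the optimal square loss is $\Theta(k(d\log\log s+dE+A))$. Here $E$ and $A$ are explicit sums of squared moduli of continuity, one for the membership function and one for the operator. When membership falls linearly to zero at the boundary of a box, the optimal loss is $\Theta(kd\log\log s)$ for the average and the minimum, whatever the bag size. The maximum and the median add $\Theta(k\log m)$ when $m<s^d$. The upper bound also holds agnostically. For the average (with disjoint boxes) and the maximum (without noise), we attain it in polynomial time in constant dimension, for boxes of arbitrary unknown sizes.

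**Keywords:** multiple-instance learning, real-valued labels, geometric patterns, ordered weighted averaging, multiplicative weight updates, lower bounds

## 1. Introduction

Goldman and Scott (2000) proposed real-valued geometric patterns as a model for tasks such as landmark matching, where a label should say how closely an image resembles a target. An image is a bag of $m$ points in $\{1,\ldots,s\}^d$, and the target is a set of $k$ axis-aligned boxes. A point's membership in a box is meant to fall from 1 at the center to 0 at the edges. The memberships in a bag are combined by an operator such as the average, maximum or minimum.

Their motive was better modeling, and their main loss bound has the same order, $kd\log s$, as the bound for boolean boxes. A boolean learner pays $\log s$ because it must locate each face of each box exactly. If membership vanishes gradually, a slightly misplaced face costs little. So what does the resolution $s$ really cost a real-valued learner? And once that cost is reduced, which operators make large bags expensive?

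We answer both questions up to absolute constants (Theorems 1 and 4). The optimal loss per box is the sum of three terms. Finding the rough side lengths costs $d\log\log s$, however smooth the membership function is. Locating the faces costs $dE$, where $E$ ranges from a constant for Lipschitz membership to $\log s$ for boolean membership. Finding the relevant point of a bag costs $A$, which depends on the operator and is not multiplied by $d$. Thus Lipschitz membership improves the dependence on the resolution exponentially, but cannot remove it.

Our general algorithm does not run in polynomial time, so we also give efficient algorithms for two operators (Theorems 2 and 3). Goldman and Scott's efficient algorithm requires a known list of box types, and they left arbitrary boxes open. Ours handle arbitrary boxes for every Hölder continuous shape.

Section 2 defines the model, Section 3 illustrates the three costs, and Section 4 reviews earlier work. Section 5 proves two lemmas that are used by the algorithms of Section 6. Section 7 gives the matching lower bound, and Section 8 closes with a further result and open problems.

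## 2. The Real-Valued Multiple-Instance Model

Let $S=\{1,\ldots,s\}$ with $s\ge4$. We write $\log$ for the base-2 logarithm and put $\lambda=\lceil\log s\rceil$. A box $b=\prod_i[c_i-r_i,c_i+r_i]$ has center $\mathbf c$ and *radii* $r_i>0$. It is a *grid box* if its corners lie in $S^d$. In that case $c_i$ and $r_i$ are multiples of $1/2$, and $1/2\le r_i<s/2$.

A *shape* is a function $\varphi:\Re^d\to[0,1]$ that vanishes outside $[-1,1]^d$. It defines the membership functions

$$\mu_b(\mathbf p)=\varphi\Big(\frac{p_1-c_1}{r_1},\ldots,\frac{p_d-c_d}{r_d}\Big),\qquad \mu_C(\mathbf p)=\max_{b\in C}\mu_b(\mathbf p),$$

with $\mu_\emptyset=0$. Its modulus of continuity is

$$\omega(\delta)=\sup\{|\varphi(\mathbf x)-\varphi(\mathbf x')|:\|\mathbf x-\mathbf x'\|_\infty\le\delta\}.$$

Our general upper bound holds for all shapes. The lower bound holds for *regular* shapes, those of the form $\varphi(\mathbf x)=\psi(\|\mathbf x\|_\infty)$ where $\psi$ is nonincreasing, $\psi(0)=1$, and $\psi$ is 1-Lipschitz on $[0,1/2]$. The last condition excludes a spike at the center. The descent on $[1/2,1]$ is arbitrary. For a regular shape, $\omega(\delta)=\sup_{\tau\ge0}(\psi(\tau)-\psi(\tau+\delta))$. The boolean box is regular, and so is the *pyramid* $\psi(\tau)=\max\{0,1-\tau\}$.

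The pyramid agrees with Equation (1) of Goldman and Scott when $d=1$, and for cubes under the $\infty$-norm. For other boxes their formula can jump at a face. We treat that formula in Section 8.

A *bag* is a list $P=(\mathbf p_1,\ldots,\mathbf p_m)$ of points of $S^d$, with repetitions allowed. The aggregation operator is an *ordered weighted average* (Yager, 1988),

$$f(\mathbf v)=\sum_{i=1}^m a_iv_{(i)},$$

where $v_{(1)}\le\cdots\le v_{(m)}$ are the sorted entries of $\mathbf v$, $a_i\ge0$ and $\sum_ia_i=1$. Such an $f$ is monotone, and adding a constant to every entry adds the same constant to $f$. Let $G(z)=a_1+\cdots+a_z$, with $G(0)=0$. A boolean vector with $z$ zeros has value $1-G(z)$. For $0<\delta\le1$ define

$$\gamma(\delta)=\max\{G(z)-G(z-q): z,q\text{ integers},\ 1\le z\le m,\ 0\le q\le\delta z\}.$$

This is the most that the value can rise when at most a $\delta$ fraction of the zeros become ones.

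A set $C$ of boxes gives $P$ the label $F_C(P)=f(\mu_C(\mathbf p_1),\ldots,\mu_C(\mathbf p_m))$. The learner knows $\varphi$ and $f$. In trial $t$ it sees $P_t$, predicts $\hat y_t\in[0,1]$, receives $y_t\in[0,1]$ and loses $(\hat y_t-y_t)^2$. For a sequence $\mathcal S$ of trials, let $\mathrm{Loss}(C,\mathcal S)=\sum_t(F_C(P_t)-y_t)^2$.

Our bounds use the *edge cost* $E$, the *bag cost* $A$, and the total cost per box $\Lambda$:

$$E=\sum_{n=0}^{\lambda-1}\omega(2^{-n})^2,\qquad A=\sum_{n=0}^{d\lambda-1}\gamma(2^{-n})^2,\qquad \Lambda=d\log\log s+dE+A.$$

## 3. Motivating Example

Suppose a landmark is a single pulse in a one-dimensional signal, and we have seen one point inside it. If the pulse is boolean, each endpoint may still have order $s$ possible positions, and we must distinguish them all. If it is a pyramid and we want accuracy $1/10$, we need only its radius up to a small relative error and its center up to a small fraction of that radius. The center is within one radius of the known point. This leaves $O(\log s)$ candidates, so $O(\log\log s)$ large errors suffice.

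Two difficulties remain. Any fixed accuracy gives a loss that grows with the number of trials. Also, the label of a bag does not say which of its points lies in the pulse. The costs $E$ and $A$ measure these two difficulties. The following values hold for $m<s^d$.

| Shape | Edge cost $E$ |
|---|---|
| pyramid, or any fixed Hölder shape | $O(1)$ |
| $\omega(2^{-n})=\Theta((n+1)^{-\alpha})$, fixed $0<\alpha<1/2$ | $\Theta(\log^{1-2\alpha}s)$ |
| boolean | $\lambda$ |

| Operator | $\gamma(\delta)$ | Bag cost $A$ |
|---|---|---|
| minimum | $0$ for $\delta<1$ | $1$ |
| average | at most $\delta$ | at most $4/3$ |
| $j$th smallest | $1$ if $\delta\ge1/j$, else $0$ | $1+\lfloor\log j\rfloor$ |
| mean of the $q$ largest | $1$ if $\delta\ge q/m$, always at most $\delta m/q$ | $\Theta(1+\log(m/q))$ |

In particular, the minimum and the maximum are not symmetric. If a learner underestimates a minimum, it has underestimated the point that it ranked lowest. If it underestimates a maximum, any of the $m$ points could be responsible.

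## 4. Related Work

Maass and Warmuth (1998) learn unions of boolean boxes with $O(kd\log s)$ mistakes, and Goldman et al. (2001) extend their method to boolean patterns. For the average and disjoint boxes, Goldman and Scott (2000) bound the loss by three times that of the comparator plus $O(kd\log s)$. For the maximum and minimum, their comparator is a linear combination of box attributes, which need not fit even noise-free labels. Ignoring time, one can run the aggregating algorithm of Vovk (1990) over all patterns and obtain $\mathrm{Loss}(C,\mathcal S)+O(kd\log s)$ for every operator. Our additive term $k\Lambda$ is never of larger order, although our factor on $\mathrm{Loss}(C,\mathcal S)$ exceeds 1.

Sabato and Tishby (2012) study general aggregation functions in the batch model. They bound the dimension of the bag class by that of the instance class times $O(\log m)$. For on-line geometric patterns we find the order of the cost of bags for each ordered weighted average, and this cost is additive.

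For general classes, Attias et al. (2023) characterize the optimal noise-free loss by a tree dimension, which must still be evaluated for a given class. Doron-Arad et al. (2026) bound that dimension by an integral of sup-norm entropies. Their integral is $\Omega(kd\log s)$ here, since patterns of small pyramids at different sites are at distance 1.

Several of our tools are borrowed. Lemma 4 is a version of the hierarchical aggregation of Daskalakis and Golowich (2022); Dewasurendra (2026) also sums error counts over all accuracies. Lemma 3 combines weighted majority (Littlestone and Warmuth, 1994) with the splitting of erring hypotheses (Auer and Long, 1999). Rounding a box relative to its own size is standard in multiscale detection (Arias-Castro et al., 2005). The measure in Lemma 2 plays the role of a randomized certificate (Aaronson, 2008).

Our efficient algorithms adapt the exponentiated gradient algorithm EGU (Kivinen and Warmuth, 1997) and Winnow (Littlestone, 1988). They pay only for the attributes active in one trial, as in the infinite attribute model (Blum, 1992; Blum et al., 1995). The first also uses chaining (Gaillard and Gerchinovitz, 2015) and a floor on the weights (Auer and Warmuth, 1998). We prove everything that we use.

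## 5. Rounded Boxes and Witnesses

Let $b$ be any box with radii in $[1/2,s/2)$, and let $n\ge0$ be an integer. Let $\sigma_i$ be the power of two with $\sigma_i\le r_i<2\sigma_i$, and put $h_i=2^{-n-1}\sigma_i$. The box $b^n$ is obtained by rounding each $c_i$ and $r_i$ down to a multiple of $h_i$. Let $\mathcal B_n$ be the set of all boxes obtained in this way.

LEMMA 1.
*(a) $|\mu_b-\mu_{b^n}|\le\omega(2^{-n})$ everywhere. If $b$ is a grid box and $n\ge\lambda$, then $b^n=b$.*
*(b) $(b^{n'})^n=b^n$ for $n'\ge n$.*
*(c) Each point lies in at most $N_n=(4^{n+2}\lambda)^d$ boxes of $\mathcal B_n$.*

Proof: Fix a coordinate, drop its index, and let $c',r'$ be the rounded values. Since $\sigma$ is a multiple of $h$, we have $\sigma\le r'<2\sigma$. So rounding preserves $\sigma$, and (b) follows.

Let $x=(p-c)/r$ and $x'=(p-c')/r'$. Then

$$x'-x=\frac{x(r-r')+c-c'}{r'}=\frac{x'(r-r')+c-c'}{r}.$$

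If the point lies in $b$ or in $b^n$, then in every coordinate $|x|\le1$ or $|x'|\le1$, and so $|x'-x|\le2h/\sigma=2^{-n}$. If it lies in neither, both memberships are 0. For $n\ge\lambda$, $h$ is a power of two below $1/2$, so a grid box is unchanged. This proves (a).

In each coordinate there are $\lambda$ choices of $\sigma$, then $2^{n+1}$ choices of $r'$, and at most $4\sigma/h=2^{n+3}$ choices of $c'$ with $|p-c'|<2\sigma$. This proves (c). □

Suppose a hypothesis gives a bag the memberships $\mathbf u\in[0,1]^m$ and its label is too low. We want to find a *witness*, a point whose membership is underestimated, using $\mathbf u$ alone. We choose a random threshold and then a random entry at or below it. Formally, let $z_{\mathbf u}(\theta)=|\{i:u_i\le\theta\}|$ and

$$\pi_{\mathbf u}(i)=\int_0^1\frac{\mathbf 1[u_i\le\theta]}{z_{\mathbf u}(\theta)}\,d\theta,$$

where $0/0=0$. This measure has total mass at most 1.

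LEMMA 2. *Let $\mathbf u,\mathbf v\in[0,1]^m$, and suppose that $\gamma(\delta)\le\epsilon$ and $f(\mathbf v)>f(\mathbf u)+3\epsilon$. Then $W=\{i:v_i>u_i+\epsilon\}$ satisfies $\pi_{\mathbf u}(W)\ge\epsilon\delta$.*

Proof: Since $u_{(i)}>\theta$ exactly when $i>z_{\mathbf u}(\theta)$, we have $f(\mathbf u)=\int_0^1(1-G(z_{\mathbf u}(\theta)))\,d\theta$. Obtain $\mathbf u'$ from $\mathbf u$ by raising the entries in $W$ to 1. Write $z=z_{\mathbf u}(\theta)$ and $q=|\{i\in W:u_i\le\theta\}|$, so that $z_{\mathbf u'}(\theta)=z-q$ for $\theta<1$.

If $q\le\delta z$, then $G(z)-G(z-q)\le\gamma(\delta)$. Otherwise this difference is at most $1\le q/(\delta z)$. Integrating gives

$$f(\mathbf u')-f(\mathbf u)\le\gamma(\delta)+\pi_{\mathbf u}(W)/\delta.$$

Every $v_i$ is at most $u_i'+\epsilon$, so $f(\mathbf v)\le f(\mathbf u')+\epsilon$. Hence $3\epsilon<2\epsilon+\pi_{\mathbf u}(W)/\delta$. □

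## 6. The Algorithm

### 6.1. Reduction to Weighted Medians

We first fix an accuracy $\epsilon\in(0,1]$. An *$\epsilon$-mistake* is a prediction that misses the label by more than $4\epsilon$. Define

$$n(\epsilon)=|\{0\le i<\lambda:\omega(2^{-i})>\epsilon\}|,\qquad l(\epsilon)=|\{0\le i<d\lambda:\gamma(2^{-i})>\epsilon\}|,$$

and abbreviate these to $n$ and $l$. Either $\omega(2^{-n})\le\epsilon$ or $n=\lambda$. In both cases Lemma 1 gives

$$|\mu_b-\mu_{b^n}|\le\epsilon\quad\text{for every grid box }b.\tag{1}$$

For a finite set $D$ of boxes and a bag $P$, we define a measure $\pi_D$ on the points of $P$. If $l<d\lambda$, it is $\pi_{\mathbf u}$ for $u_i=\mu_D(\mathbf p_i)$, with the masses of repeated points added. If $l=d\lambda$, it is the uniform distribution on the distinct points of $P$. In both cases

$$F_C(P)>F_D(P)+3\epsilon\quad\Longrightarrow\quad\pi_D\{\mathbf p:\mu_C(\mathbf p)>\mu_D(\mathbf p)+\epsilon\}\ge\epsilon2^{-l}.\tag{2}$$

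In the first case this is Lemma 2 with $\delta=2^{-l}$. In the second, the set is nonempty and each point has mass at least $s^{-d}\ge2^{-l}$.

Algorithm $\mathrm{MED}(\epsilon)$ keeps weights $w(D)$ on finite sets $D\subseteq\mathcal B_n$. Initially $w(\emptyset)=1$ and all other weights are 0. Given $P$, it predicts a weighted median of the values $F_D(P)$. It updates only after an $\epsilon$-mistake. It then *splits*, simultaneously, every $D$ with $|F_D(P)-y|>4\epsilon$:

- $D$ keeps a quarter of its weight.
- For each $b\in\mathcal B_n\setminus D$, it passes $w(D)\pi_D(b)/(4N_n)$ to $D\cup\{b\}$. Here $\pi_D(b)$ is the mass of the points lying in $b$.
- The rest of its weight is discarded.

By Lemma 1(c), $\sum_b\pi_D(b)\le N_n$. So a split discards at least half of the weight involved, and only finitely many weights are nonzero at any time.

LEMMA 3. *Let $C$ be a set of $k$ grid boxes, and let $\nu(\epsilon)$ be the number of trials with $|F_C(P_t)-y_t|>\epsilon$. The number of $\epsilon$-mistakes of $\mathrm{MED}(\epsilon)$ is at most*

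$$5\nu(\epsilon)+3k\Big(\log\frac4\epsilon+l(\epsilon)+d\big(2n(\epsilon)+4+\log\lambda\big)\Big).$$

Proof: At each mistake at least half of the total weight is split. After $M$ mistakes the total weight is therefore at most $(3/4)^M$.

Let $C'=\{b^n:b\in C\}$ and $\kappa=\epsilon2^{-l}/(4N_n)$, and consider

$$\Phi=\sum_{D\subseteq C'}\kappa^{k-|D|}w(D).$$

Initially $\Phi=\kappa^k$, and $\Phi$ never exceeds the total weight. No update reduces it by more than a factor of 4. We claim that it does not decrease at all in a trial with $|F_C(P)-y|\le\epsilon$.

Suppose $D\subseteq C'$ is split in such a trial. By (1), $\mu_D\le\mu_C+\epsilon$, so $F_D(P)\le y+2\epsilon$. Since $D$ is split, it follows that

$$F_D(P)<y-4\epsilon\le F_C(P)-3\epsilon,$$

and (2) applies. For each point $\mathbf p$ of the set in (2), some $b\in C$ has $\mu_b(\mathbf p)>\mu_D(\mathbf p)+\epsilon$. By (1), $\mu_{b^n}(\mathbf p)>\mu_D(\mathbf p)\ge0$. Hence $b^n$ contains $\mathbf p$ and does not belong to $D$.

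Thus $\sum_{b\in C'\setminus D}\pi_D(b)\ge\epsilon2^{-l}$, and $D$ passes at least $\kappa w(D)$ to subsets of $C'$ of size $|D|+1$. This replaces its whole contribution to $\Phi$, proving the claim.

We conclude that $\kappa^k4^{-\nu(\epsilon)}\le(3/4)^M$. Taking logarithms and using $\log(4/3)>2/5$ gives the bound. □

We next combine the accuracies.

LEMMA 4. *Suppose that for each $j\ge0$ a deterministic algorithm predicts in $[0,1]$ and makes $M_j$ $2^{-j}$-mistakes on $\mathcal S$. There is a combined algorithm that consults only those with $j\le\lceil\log t\rceil$ in trial $t$, and whose loss is at most $106+256\sum_j4^{-j}M_j$.*

Proof: Start each algorithm when it is first needed by replaying the earlier trials. In trial $t$, let $I_j$ be the closed interval of radius $4\cdot2^{-j}$ around the $j$th prediction. Note that $I_0\supseteq[0,1]$. Take the largest $j\le\lceil\log t\rceil$ for which $[0,1]\cap I_0\cap\cdots\cap I_j$ is nonempty, and predict a point of this intersection.

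If algorithms $0,\ldots,j$ are consulted and make no mistake, then both $y_t$ and $\hat y_t$ lie in $I_j$. So the error is at most $16\cdot2^{-j}$ if $j$ is the first consulted algorithm to make a mistake, and at most $8/t$ if none does. Square and sum, using $\sum_t64/t^2<106$. □

THEOREM 1. *For every shape and every ordered weighted average, there is a deterministic algorithm whose loss on any sequence $\mathcal S$ is*

$$O\big(\mathrm{Loss}(C,\mathcal S)+k\Lambda\big)$$

*simultaneously for all $k\ge1$ and all sets $C$ of $k$ grid boxes. The implied constant is absolute.*

Proof: Apply Lemma 4 to the algorithms $\mathrm{MED}(2^{-j})$. For $x\ge0$ we have $\sum_{j\ge0}4^{-j}\mathbf 1[x>2^{-j}]\le\frac43x^2$. Taking $x$ to be $|F_C(P_t)-y_t|$, $\omega(2^{-i})$ and $\gamma(2^{-i})$ in turn gives

$$\sum_j4^{-j}\nu(2^{-j})\le\tfrac43\mathrm{Loss}(C,\mathcal S),\qquad\sum_j4^{-j}n(2^{-j})\le\tfrac43E,\qquad\sum_j4^{-j}l(2^{-j})\le\tfrac43A.$$

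The other terms of Lemma 3 contribute $3k\sum_j4^{-j}(j+2+4d+d\log\lambda)=O(kd\log\log s)$. □

### 6.2. Efficient Algorithms without Virtual Weights

Now assume that the shape is Hölder continuous. Then there is an integer $\rho\ge1$ with $\omega(2^{-\rho j})\le2^{-j}$ for all $j\ge0$. For the pyramid, $\rho=1$. We treat $\rho$ as a constant, and we count arithmetic operations, exponentials and evaluations of $\varphi$ as single steps. Our first result covers the main setting of Goldman and Scott.

THEOREM 2. *Let $f$ be the average and let $0<\eta\le1/8$. There is an algorithm whose loss on any sequence $\mathcal S$ is at most*

$$(1+10\eta)\,\mathrm{Loss}(C,\mathcal S)+O(kd\log\log s/\eta)$$

*for all $k\ge1$ and all sets $C$ of $k$ disjoint grid boxes. For constant $d$, trial $t$ takes time polynomial in $m$, $t$ and $\log s$.*

Proof: For a box $b$ and $j\ge0$, put

$$\ell_{j,b}=\max\{0,\ \mu_{b^{\rho j}}-2^{1-j}\}.$$

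Then $\ell_{0,b}=0$, and $\mu_b-3\cdot2^{-j}\le\ell_{j,b}\le\mu_b$ by Lemma 1(a). For $j\ge1$ let $g_{j,b}=2^{j-2}(\ell_{j,b}-\ell_{j-1,b})$. By Lemma 1(b), this function depends only on $j$ and $b^{\rho j}$. Lemma 1(a), applied to $b^{\rho j}$, gives $|\mu_{b^{\rho j}}-\mu_{b^{\rho(j-1)}}|\le2^{1-j}$. It follows that $0\le g_{j,b}\le1$. Also, $g_{j,b}$ vanishes outside $b\cap b^{\rho j}$, because $\ell_{j,b}$ does.

Create an attribute $i=(j,b)$ for each $j\ge1$ and $b\in\mathcal B_{\rho j}$. Its value in trial $t$ is $x_i=\frac1m\sum_{\mathbf p\in P_t}g_{j,b}(\mathbf p)$ if $j\le\lceil\log t\rceil$, and 0 otherwise. Give it the offset $\beta_i=2^{-j}/N_{\rho j}$. By Lemma 1(c), $\boldsymbol\beta\cdot\mathbf x\le1$.

The algorithm starts with $\mathbf w=\mathbf 0$ and predicts $\hat y=\min\{1,\mathbf w\cdot\mathbf x\}$. With $e=y-\hat y$, it updates

$$w_i\leftarrow\max\{0,\ (w_i+\beta_i)\exp(\eta ex_i)-\beta_i\}.$$

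Only attributes with $x_i\ne0$ are read or changed. The proof of Lemma 1(c) lists at most $m\sum_{j\le\lceil\log t\rceil}N_{\rho j}$ candidates for them, which gives the time bound.

Let $\mathcal S$ have $T$ trials. We define a comparison vector $\mathbf u$. For each $b\in C$ and $1\le j\le\lceil\log T\rceil$ with $g_{j,b}$ not identically zero, give attribute $(j,b^{\rho j})$ the weight $2^{2-j}$. These attributes are distinct because the boxes are disjoint. All other entries of $\mathbf u$ are 0. The sum over $j$ telescopes, and each point lies in at most one box of $C$, so

$$|\mathbf u\cdot\mathbf x_t-F_C(P_t)|\le3/t.\tag{3}$$

Let $H(a,v)=a\ln(a/v)-a+v\ge0$ and $\Psi=\sum_iH(u_i+\beta_i,w_i+\beta_i)$. Since $\beta\ln(1+u/\beta)\le u$, the initial value satisfies

$$\Psi_1\le\sum_iu_i\ln(1+u_i/\beta_i)\le k\sum_{j\ge1}2^{2-j}\ln(1+4N_{\rho j})=O(kd\log\log s).$$

The function $H(a,\cdot)$ decreases on $(0,a]$, so taking the maximum with 0 in the update cannot increase $\Psi$. For $|z|\le1$ we have $H(a,v)-H(a,v\exp z)\ge(a-v)z-vz^2$. Using $x_i^2\le x_i$ and $\boldsymbol\beta\cdot\mathbf x\le1$, we obtain

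$$\Psi_t-\Psi_{t+1}\ge\eta e(\mathbf u\cdot\mathbf x-\mathbf w\cdot\mathbf x)-\eta^2e^2(\mathbf w\cdot\mathbf x+1).$$

If $\mathbf w\cdot\mathbf x>1$, then $e\le0$, and the coefficient $-\eta e-\eta^2e^2$ of $\mathbf w\cdot\mathbf x$ is nonnegative. So in all cases we may replace $\mathbf w\cdot\mathbf x$ by $\hat y$ on the right. Writing $\zeta=y-\mathbf u\cdot\mathbf x$, we get

$$\Psi_t-\Psi_{t+1}\ge\eta e(e-\zeta)-2\eta^2e^2\ge\frac\eta2\big((1-4\eta)e^2-\zeta^2\big).$$

Hence $(1-4\eta)\sum_te_t^2\le\sum_t\zeta_t^2+2\Psi_1/\eta$. By (3),

$$\zeta_t^2\le(1+\eta)(y_t-F_C(P_t))^2+9(1+1/\eta)/t^2.$$

The theorem follows because $(1+\eta)/(1-4\eta)\le1+10\eta$. □

THEOREM 3. *Let $f$ be the maximum. There is an algorithm with loss*

$$O\big(k(d\log\log s+\log\min\{m,s^d\})\big)$$

*on every sequence labeled exactly by $k$ grid boxes, which may overlap. For constant $d$, trial $t$ takes time polynomial in $m$, $t$ and $\log s$.*

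Proof: Fix $\epsilon=2^{-j}$. Give each $b\in\mathcal B_{\rho j}$ the attribute $x_b=\max_{\mathbf p\in P}\mu_b(\mathbf p)$ and the initial weight 1. Store only the weights that have changed. At most $K=\min\{m,s^d\}N_{\rho j}$ attributes are nonzero in a trial.

Predict the least $\hat y\ge0$ with $\sum_{b:x_b>\hat y}w_b\le2K$. If $\hat y<y-4\epsilon$, double the weights with $x_b>\hat y$. If $\hat y>y+4\epsilon$, set the weights with $x_b\ge\hat y$ to zero.

Let $C$ be the target and $C'=\{b^{\rho j}:b\in C\}$. The label is within $\epsilon$ of $\max_{b\in C'}x_b$. So no weight in $C'$ is ever set to zero, and each doubling step doubles at least one of them. No weight ever exceeds $4K$. There are therefore at most $k\log(4K)$ doubling steps.

The quantity $\sum_b\max\{0,w_b-1\}$ starts at 0, and a doubling step raises it by at most $2K$. In a zeroing step $\hat y>0$, and by its minimality the at most $K$ weights removed sum to more than $2K$. So that step lowers the quantity by more than $K$. Hence there are at most $3k\log(4K)$ $\epsilon$-mistakes in all, and Lemma 4 completes the proof. □

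## 7. Matching Lower Bounds

An exact real-valued label can reveal many bits at once. For example, one value on the slope of a pyramid with known center gives away a radius. Our constructions prevent this by allowing only two labels in each trial.

THEOREM 4. *There are absolute constants $c>0$ and $s_0$ with the following property. Let $s\ge s_0$, $d\ge3$ and $2\le k\le\sqrt s$. Let the shape be regular, and let $f$ be any ordered weighted average. For every algorithm, even a randomized one, there is a sequence labeled exactly by $k$ grid boxes on which its expected loss is at least $ck\Lambda$.*

Proof: We give one construction for each term of $\Lambda$. In each, the target is determined by independent fair bits, one per trial. The bag of trial $t$ depends only on earlier bits. Its label depends only on those bits and bit $t$, and flipping bit $t$ changes the label by at least $\Delta_t$. Even a learner that is told the earlier bits then has expected loss at least $\frac14\sum_t\Delta_t^2$. Some fixed setting of the bits forces the same loss.

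Let $L=\lfloor(\log s)/8\rfloor$ and $R=4^L\le s^{1/4}$, and let $\mathbf e_i$ be the $i$th unit vector. In the first two constructions we translate the grid so that it contains all integer points of $[-32kR,32kR]^d$, which is possible for large $s$. Each bag in these two constructions consists of $m$ copies of one point $\mathbf p$, so its label is $\mu_C(\mathbf p)$.

**The term $kd\log\log s$.** For $h=1,\ldots,k$, box $h$ has center $4Rh\,\mathbf e_1$ and first radius 2. Each of its other radii is $4^X$, where $X$ is a fresh random integer with $\lfloor\log L\rfloor$ binary digits. For $i\ge2$ and an integer $0\le\theta<L$, consider

$$\mathbf p=(4Rh+1)\mathbf e_1+2\cdot4^\theta\mathbf e_i.$$

No box other than box $h$ can contain this point. Its label is $\psi(\max\{1/2,\ 2\cdot4^{\theta-X}\})$, where $4^X$ is the $i$th radius of that box. This equals $\psi(1/2)\ge1/2$ if $X>\theta$, and 0 otherwise.

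Binary search therefore exposes one digit of $X$ per trial, with $\Delta_t=1/2$. The expected loss is at least $k(d-1)\lfloor\log L\rfloor/16$.

**The term $kdE$.** Here we clip the label from above with a known coordinate, and from below with a known box. The known box is centered at the origin. It has radius $R$ in coordinate 2 and radius $32kR$ in the others.

For $h=1,\ldots,k-1$, box $h$ has center $4Rh\,\mathbf e_1$, first radius $R$ and second radius $8R$. In each coordinate $i\ge3$ its radius is

$$r=R+\sum_{j=1}^{L-3}2\xi_jR4^{-j},$$

with fresh bits $\xi_j$. Fix $h$ and $i$, and expose these bits in order.

At step $j$, let $\bar r$ be $R$ plus the terms already exposed. Put $g=R4^{-j}\ge64$ and $\delta=2^{-2j-5}=g/(32R)$. Then $\bar r+2g\le2R$. If $\xi_j=1$ then $r\ge\bar r+2g$, and if $\xi_j=0$ then $r\le\bar r+g$.

If $\omega(\delta)>2\delta$, choose $\tau$ with $\psi(\tau)-\psi(\tau+\delta)\ge\omega(\delta)/2$. This drop exceeds $\delta$, so regularity forces $\tau+\delta>1/2$ and $\tau\le1$. If $\omega(\delta)\le2\delta$, take $\tau=1/2$. Define the integers

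$$\alpha=\lfloor\tau R\rfloor,\qquad\beta=\alpha+g/16,\qquad x=\lfloor\alpha(\bar r+2g)/R\rfloor.$$

Then $R/4\le\alpha\le R$, $\beta\le2R$ and $x\le2R$. Also $\alpha/R\le\tau$ and $\beta/R\ge\tau+\delta$. Present the point

$$\mathbf p=(4Rh+\alpha)\mathbf e_1+\beta\mathbf e_2+x\mathbf e_i.$$

Its membership in the known box is $\psi(\beta/R)$, since its other normalized coordinates are at most $1/8$. Its membership in box $h$ is $\psi(\max\{\alpha/R,x/r\})$, since $\beta/(8R)\le1/4\le\alpha/R$. It lies in no other box.

If $\xi_j=1$, then $x/r\le\alpha/R$ and the label is exactly $\psi(\alpha/R)$. If $\xi_j=0$, then

$$\frac xr\ge\frac\alpha R+\frac{\alpha g/R-1}{\bar r+g}\ge\frac\alpha R+\frac{g/8}{2R}=\frac\beta R,$$

and the label is exactly $\psi(\beta/R)$. For either choice of $\tau$, the squared gap between the two labels is at least $\omega(\delta)^2/4-\delta^2$.

The terms of $E$ are nonincreasing and at most 1, so

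$$\sum_{j=1}^{L-3}\omega(2^{-2j-5})^2\ge\frac12\sum_{n=7}^{2L}\omega(2^{-n})^2\ge\frac12\Big(\frac{2L+1}{\lambda}E-7\Big).$$

For large $s$ we have $(2L+1)/\lambda\ge1/5$. Summing over $h$ and $i$, the expected loss is at least $\frac14(k-1)(d-2)(E/40-1)$. This is $\Omega(kdE)$ if $E\ge80$. For smaller $E$, the first construction already gives $\Omega(kdE)$.

**The term $kA$.** Return to the grid $S^d$, and call the points of $\{2,5,\ldots,3\lfloor s/3\rfloor-1\}^d$ *sites*. A box of unit radii centered at a site gives that site membership 1 and every other site membership 0.

Let $J=\lfloor(d\log s)/4\rfloor$. For large $s$ there are at least $k2^J$ sites. Put a known box at one site, leave a second site empty, and choose $k-1$ disjoint groups of $2^J$ further sites. In each group, $J$ random bits give the address of one box.

Consider a group in which $n+1$ bits are still hidden. Let $z$ and $q$ attain the maximum that defines $\gamma(2^{-n})$. Present a bag consisting of

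- $q$ copies of each of the $2^n$ remaining sites whose next address bit is 1,
- $z-q2^n\ge0$ copies of the empty site, and
- $m-z$ copies of the known site.

All memberships are 0 or 1. There are $z-q$ zeros if the next bit is 1, and $z$ zeros otherwise. The two labels therefore differ by $\gamma(2^{-n})$. Since the terms of $A$ are nonincreasing, the expected loss is at least

$$\frac{k-1}4\sum_{n=0}^{J-1}\gamma(2^{-n})^2\ge\frac{k-1}4\cdot\frac J{d\lambda}\,A=\Omega(kA).$$

The largest of the three bounds is $\Omega(k\Lambda)$. □

Under the hypotheses of Theorem 4, Theorem 1 now shows that the optimal noise-free loss is $\Theta(k\Lambda)$. The first and third constructions need only $d\ge2$, and they use disjoint boxes. So for a fixed regular Hölder shape, such as the pyramid, the characterization also holds in the plane. For such shapes the additive terms in Theorem 2 (with fixed $\eta$) and Theorem 3 are optimal as well.

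## 8. Other Results and Future Directions

It matters that membership vanishes on the whole boundary of a box. Under the 1-norm, Equation (1) of Goldman and Scott gives a point inside a box the membership $1-\|\mathbf p-\mathbf c\|_1/\sum_ir_i$. For $d\ge2$ this jumps at the faces, and the jump restores the boolean cost.

To see this, take $s$, $k$, $R$ and the centers from the first construction of Section 7. Choose each $r_{2i-1}$ uniformly from $\{1,\ldots,R\}$ and set $r_{2i}=2R-r_{2i-1}$, for $i\le d/2$. If $d$ is odd, set $r_d=R$. The radii always sum to $dR$. The point at offset $0\le x\le R$ from a center along axis $2i-1$ has label $1-x/(dR)\ge1/2$ if $x\le r_{2i-1}$, and label 0 otherwise. Binary search forces expected loss at least $k\lfloor d/2\rfloor(\log R)/16$. So the order $kd\log s$ is optimal for that formula with arbitrary boxes. Normalizing each coordinate by its own radius, as the pyramid does, lowers it to $kd\log\log s$ for the average.

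Three questions remain open. The first is whether the loss $O(k\Lambda)$ can be reached in time polynomial in $k$ for the minimum or the median. The second is whether the large constant multiplying $\mathrm{Loss}(C,\mathcal S)$ in Theorem 1 can be brought close to 1, as in Theorem 2. The third concerns low dimensions. Our lower bounds spend one or two coordinates on hiding the information in exact labels, and we have not determined the optimal loss for $d=1$, or for general regular shapes when $d=2$.
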